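\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\PP}{\mathfrak{P}}

\begin{document}

\title[Definiteness and completion of energy distances]{Definiteness and completion of the energy distances defined by Bernstein functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guella proved that a nonlinear Bernstein function of a conditionally negative definite kernel defines an inner product on a space of measures, and extended this to functions of higher order. The kernel has to be metrizable, and bounded (in higher order, constant) on the diagonal. We remove these hypotheses, allow functions that are singular at the origin, and compute the null space of the resulting form. The functions that give an inner product for every kernel that separates points are characterized by a M\"untz condition on their representing measure. We then identify the completion of the generalized energy distance. On an infinite dimensional Hilbert space it consists of the measures of finite energy for a kernel that violates both of the earlier hypotheses. For the kernel $\|x-y\|^{a}$, with $a>0$ not an even integer, the probabilities of finite energy on the Hilbert space itself form a complete space exactly when $a>4$.
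\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A conditionally negative definite (CND) kernel $\gamma:X\times X\to[0,\infty)$ and a Bernstein function $\phi$ allow us to compare two probabilities on $X$ through the number
$$
D(P,Q)=\sqrt{-\int_X\int_X\phi(\gamma(x,y))\,d[P-Q](x)\,d[P-Q](y)}.
$$
The choice $\gamma(x,y)=\|x-y\|^2$, $\phi(t)=\sqrt t$ gives the energy distance \cite{SR}, and distances of this kind are maximum mean discrepancies \cite{SSGF}. The construction raises two basic questions:
\begin{enumerate}
\item[$(I)$] For which $\gamma$ and $\phi$ is $D$ a metric?
\item[$(II)$] When $D$ is a metric, what are the limits of its Cauchy sequences?
\end{enumerate}

Sufficient conditions for $(I)$ are known in several settings:

$\bullet$ Euclidean spaces, including kernels of higher order such as $\|x-y\|^a$ with $a>2$: Mattner \cite{Mattner}.

$\bullet$ Hilbert spaces: Lyons \cite{Lyons} for the energy distance, \cite{Ggauss} and \cite{ZGD} for bounded radial kernels, and recently \cite{HJ} for $\log\|x-y\|$.

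$\bullet$ Kernels on the half line that depend only on $s+t$: \cite{FSGS}.

The different notions of definiteness for unbounded kernels are compared in \cite{CKS}.

The closest earlier work is Guella's paper \cite{G}, whose numbering we take from the 2021 arXiv version. By Theorem 4.1 there, $D$ comes from an inner product if $\phi$ is not linear, $\gamma(x,x)$ is bounded, and $\gamma$ is \emph{metrizable}, meaning that $2\gamma(x,y)=\gamma(x,x)+\gamma(y,y)$ forces $x=y$. Theorem 4.4 there treats functions of any order $\ell$, provided that $\gamma(x,x)$ is constant and $\gamma^\ell$ is integrable.

Our first aim is to replace these sufficient conditions by exact ones. Theorem \ref{null} gives a semi-inner product, together with its null space, for every nonnegative continuous CND kernel and every order. Metrizability turns out not to be needed. The unavoidable requirement is only that distinct points give distinct functions $\gamma(x,\cdot)$. Theorem \ref{muntz} shows that this requirement is sufficient for all kernels precisely when
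$$
\sum_{r\in S}\frac{r}{1+r^2}=\infty,
$$
where $S$ is the support of the measure that represents the function. For kernels with bounded diagonal the exact condition is $\sum_{r\in S}1/r=\infty$. Noninteger powers and the logarithm satisfy both.

Our second aim is question $(II)$. Incompleteness is observed in \cite{G}, and is proved in other settings for signed measures in \cite{NW} and for probabilities in \cite{McCarty}. We do not know of an earlier description of the completion in this generality. Theorem \ref{completion} gives one for every sublinear Bernstein function and every complete separable metric space of negative type, and also for kernels of order two such as $\|x-y\|^a$, $2<a<4$, on a Hilbert space. The two questions are linked. Already for the classical energy distance on $\ell^2$, the limits are measures on a larger space whose kernel is neither metrizable nor bounded on the diagonal, and the M\"untz condition decides whether these limits are unique. Theorem \ref{threshold} determines, in all orders, when the larger space is needed.

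Several ideas are borrowed. The reduction to Gaussian kernels is the method of \cite{G}. M\"untz conditions are known to govern approximation by dot product kernels \cite{DM}. The larger space records the norm lost in a weak limit, a device familiar from the types of Krivine and Maurey \cite{KM} and from the Dovbysh--Sudakov representation \cite{DS}. The use of vague compactness to obtain completeness goes back to Cartan's theorem on Newtonian energy \cite{Cartan}.

Section \ref{sdef} fixes the notation, and Section \ref{sdiag} finds the moment conditions suited to an arbitrary diagonal. Sections \ref{sinner} and \ref{senergy} deal with $(I)$ and $(II)$. The proofs are collected in Section \ref{sproofs}.

\section{Definitions}\label{sdef}

For a Hausdorff space $X$, let $\mathfrak M(X)$ denote the real Radon measures of finite variation on $X$. The image of $\mu$ under a map $T$ is written $T_*\mu$. If $T$ is a continuous injection into a Hausdorff space and $T_*\mu=0$, then $\mu=0$, because $\mu(K)=T_*\mu(T(K))$ for compact $K$.

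A symmetric kernel $\gamma$ is CND if $\sum_{i,j} c_ic_j\gamma(x_i,x_j)\le0$ whenever $\sum_i c_i=0$. \emph{All our CND kernels are continuous and nonnegative.} Fix $o\in X$. By Schoenberg's representation \cite[Chapter 3]{BCR}, there are a real Hilbert space $\HH$ and a continuous map $T:X\to\HH$ with $T(o)=0$ such that
\begin{equation}\label{rep}
\begin{split}
\gamma(x,y)&=\|T(x)-T(y)\|^2+f(x)+f(y)\\
&=u(x)+u(y)-2\langle T(x),T(y)\rangle,
\end{split}
\end{equation}
where $f(x):=\gamma(x,x)/2$ and $u:=\|T\|^2+f$. Each measure in $\mathfrak M(X)$ is carried by a $\sigma$-compact set, on which $T$ has separable range. This settles the measurability of the double integrals and Bochner integrals below.

The kernel is metrizable exactly when $T$ is injective. We call it \emph{separating} if $\gamma(x,\cdot)=\gamma(y,\cdot)$ implies $x=y$, or equivalently if the pair $(T,f)$ is injective.

For $r>0$ and $\mu\in\mathfrak M(X)$ put $\mu_r:=T_*(e^{-rf}\mu)$ and
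$$
\|\mu\|_r^2:=\iint e^{-r\gamma}\,d\mu\,d\mu=\int_\HH\int_\HH e^{-r\|v-w\|^2}d\mu_r(v)\,d\mu_r(w).
$$
The double integral of a Gaussian kernel against a nonzero measure in $\mathfrak M(\HH)$ is strictly positive \cite[Theorem 3.2]{Ggauss}. Hence $\|\cdot\|_r$ comes from a semi-inner product, and
\begin{equation}\label{gauss}
\|\mu\|_r=0\quad\Longleftrightarrow\quad\mu_r=0.
\end{equation}

For $\ell\ge1$, let $CM_\ell$ be the set of $\psi\in C^\infty((0,\infty))$ for which $(-1)^\ell\psi^{(\ell)}$ is completely monotone. Continuity at $0$ is not required. If $\phi$ is a Bernstein function, then $-\phi\in CM_1$. By Bernstein's theorem there are a unique $b\ge0$ and a unique nonnegative measure $\sigma$ on $(0,\infty)$ with
$$
(-1)^\ell\psi^{(\ell)}(t)=\ell!\,b+\int_{(0,\infty)}r^\ell e^{-rt}d\sigma(r),\qquad t>0.
$$
We write $S\subset(0,\infty)$ for the support of $\sigma$. It is empty exactly when $\psi$ is a polynomial of degree at most $\ell$. A sum of positive terms over an uncountable set is taken to be infinite. Some examples, all with $b=0$, are
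\begin{enumerate}
\item[$i)$] $(-1)^\ell t^{a/2}$ with $2(\ell-1)<a<2\ell$, where $d\sigma=c_a\,r^{-1-a/2}dr$;
\item[$ii)$] $-\log t$, where $d\sigma=dr/r$;
\item[$iii)$] $e^{-ct}$ with $c>0$, where $\sigma=\delta_c$.
\end{enumerate}

Define
\begin{gather*}
R_\ell(s):=(-1)^\ell\Big(e^{-s}-\sum_{j<\ell}\frac{(-s)^j}{j!}\Big)=\frac{s^\ell}{(\ell-1)!}\int_0^1(1-\theta)^{\ell-1}e^{-\theta s}d\theta,\\
g(t):=bt^\ell+\int_{(0,1]}R_\ell(rt)\,d\sigma(r),\qquad h(t):=\int_{(1,\infty)}e^{-rt}d\sigma(r).
\end{gather*}
Comparing derivatives of order $\ell$ gives a polynomial $p$ of degree less than $\ell$ such that
\begin{equation}\label{split}
\psi=p+(-1)^\ell g+h .
\end{equation}
We set $\psi(0):=\psi(0+)\in(-\infty,\infty]$, so that Equation \ref{split} holds on $[0,\infty)$. The value $\psi(0)$ is finite if and only if $\sigma((1,\infty))<\infty$. On $(0,\infty)$ the function $R_\ell$ is positive and increasing, while $R_\ell(s)/s^\ell$ is decreasing. Therefore $g$ is nonnegative and nondecreasing, and $g(4t)\le4^\ell g(t)$. Also $|\psi(t)|\le Ct^\ell$ for $t\ge1$.

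\section{Conditionally negative definite kernels with arbitrary diagonal}\label{sdiag}

When the diagonal varies, the moments of $T$ alone do not control the integrals of the powers of $\gamma$. We need the mixed moments
$$
M_{i,k}(\mu):=\int_Xu^i\,T^{\otimes k}d\mu\in\HH^{\otimes k},\qquad i,k\ge0,
$$
graded by $2i+k$.

\begin{lem}\label{moments}
Let $n\ge0$ and $u^n\in L^1(|\mu|)$. If $M_{i,k}(\mu)=0$ whenever $2i+k<n$, then
$$
(-1)^n\iint\gamma^n\,d\mu\,d\mu=\sum_{2i+k=n}\frac{n!\,2^k}{(i!)^2\,k!}\,\|M_{i,k}(\mu)\|^2 .
$$
\end{lem}

\begin{defn}
For $\psi\in CM_\ell$, let $\NN_\ell(X;\gamma,\psi)$ be the set of $\mu\in\mathfrak M(X)$ such that $\psi(\gamma)$ and $\gamma^{\ell-1}$ belong to $L^1(|\mu|\times|\mu|)$ and
\begin{equation}\label{vanish}
\iint\gamma^j\,d\mu\,d\mu=0,\qquad 0\le j\le\ell-1 .
\end{equation}
\end{defn}

If $\ell$ is the least index with $\psi\in CM_\ell$, the integrability of $\gamma^{\ell-1}$ is redundant. Indeed, for $\ell\geq2$ the nonincreasing function $(-1)^{\ell-1}\psi^{(\ell-1)}$ then takes a negative value, so $|\psi(t)|\ge ct^{\ell-1}$ for large $t$.

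\begin{lem}\label{space}
The set $\NN_\ell(X;\gamma,\psi)$ is a vector space, and $\psi(\gamma)\in L^1(|\mu|\times|\nu|)$ for any two of its elements. In its definition, Equation \ref{vanish} can be replaced by
$$
M_{i,k}(\mu)=0,\qquad 2i+k\le\ell-1 .
$$
If $\gamma(x,x)$ is constant, it is enough to require this for $i=0$.
\end{lem}

For $\ell=1$ we recover the space of \cite[Theorem 4.1]{G}. The constraints in \cite[Theorem 4.4]{G} read $\iint\langle T(x),T(y)\rangle^kd\mu\,d\mu=0$ for $k\le\ell-1$, that is, $M_{0,k}(\mu)=0$. So our space contains the one used there.

For a nonconstant diagonal, the moments with $i>0$ cannot be omitted. On $X=\{0,1\}$ take $\gamma(s,t)=s+t$, $\mu=\delta_1-\delta_0$ and $\psi(t)=-t^{5/2}\in CM_3$. All the $M_{0,k}(\mu)$ vanish, yet $\iint\psi(\gamma)\,d\mu\,d\mu=2-2^{5/2}<0$. In particular, the extension to bounded diagonals suggested after \cite[Theorem 4.4]{G} needs these additional constraints.

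\section{Inner products defined by separating CND kernels}\label{sinner}

For $\mu,\nu\in\NN_\ell(X;\gamma,\psi)$ let
$$
I(\mu,\nu)_{\gamma,\psi}:=\int_X\int_X\psi(\gamma(x,y))\,d\mu(x)\,d\nu(y).
$$

\begin{thm}\label{null}
Let $\ell\geq1$ and $\psi\in CM_\ell$, and let $\gamma$ be any CND kernel. Then $I_{\gamma,\psi}$ is a semi-inner product on $\NN_\ell(X;\gamma,\psi)$, and
\begin{equation}\label{identity}
I(\mu,\mu)_{\gamma,\psi}=b\sum_{2i+k=\ell}\frac{\ell!\,2^k}{(i!)^2\,k!}\|M_{i,k}(\mu)\|^2+\int_{(0,\infty)}\|\mu\|_r^2\,d\sigma(r),
\end{equation}
where the first term is absent if $b=0$. This number is zero if and only if
$$
T_*(e^{-rf}\mu)=0\quad\text{for every }r\in S
$$
and, when $b>0$, $M_{i,k}(\mu)=0$ for $2i+k=\ell$. In particular, $I_{\gamma,\psi}$ is an inner product if $\gamma$ is metrizable and $S\neq\emptyset$.
\end{thm}

The last sentence already extends Theorems 4.1 and 4.4 of \cite{G} to arbitrary diagonals and singular functions. For kernels that are merely separating, the size of $S$ decides.

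\begin{thm}\label{muntz}
Let $\ell,N\geq1$ and $\psi\in CM_\ell$. The form $I_{\gamma,\psi}$ is an inner product on $\NN_\ell(X;\gamma,\psi)$ for every Hausdorff space $X$ and
\begin{enumerate}
\item[$(i)$] every separating CND kernel whose diagonal takes at most $N$ values, if and only if $S$ has at least $N$ points;
\item[$(ii)$] every separating CND kernel with bounded diagonal, if and only if $\sum_{r\in S}1/r=\infty$;
\item[$(iii)$] every separating CND kernel, if and only if
\begin{equation}\label{M}
\sum_{r\in S}\frac r{1+r^2}=\infty .
\end{equation}
\end{enumerate}
\end{thm}

The setting of \cite[Theorem 4.4]{G} is the case $N=1$. The three conditions are different. For $q\neq0$, the function $\psi(t)=\sum_{n\ge1}2^{-n}e^{-n^qt}$ satisfies the first for every $N$, the second exactly when $q\le1$, and the third exactly when $|q|\le1$.

All three hold when $S$ has an accumulation point in $(0,\infty)$. As an example, consider on $\HH\times[0,\infty)$ the kernel
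\begin{equation}\label{model}
((x,s),(y,t))\mapsto\|x-y\|^2+s+t .
\end{equation}
It is the mean squared distance between independent random vectors with means $x,y$ and total variances $s,t$. It is separating, but it is not metrizable and its diagonal is unbounded. By Theorem \ref{muntz}, its logarithm and all its noninteger powers, with the appropriate signs, define inner products.

\section{Space of measures with finite energy}\label{senergy}

In this section $\HH$ is a separable real Hilbert space, $X\subset\HH$ is closed, $0\in X$ and $\gamma(x,y)=\|x-y\|^2$. By Equation \ref{rep}, this covers every complete separable metric space $(X,\gamma)$ of negative type. We assume that $\psi\in CM_\ell$ is finite at $0$, that $S\ne\emptyset$ and, unless stated otherwise, that $b=0$. For $\ell=1$ this means that $-\psi$ is, up to an additive constant, a nonconstant Bernstein function with $\psi(t)/t\to0$ at infinity.

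Let $\PP_\ell(X;\psi)$ be the set of probabilities $P$ on $X$ with $P-\delta_0\in\NN_\ell(X;\gamma,\psi)$, with the metric induced by $I_{\gamma,\psi}$. For $\ell=1$ these are the probabilities that integrate $\psi(\|x\|^2)$, and the metric is the one in the introduction. For $\ell=2$ they must also have finite second moment and mean zero.

We enlarge $\HH$ to
$$
\Omega:=\{(x,u)\in\HH\times[0,\infty),\quad \|x\|^2\le u\}
$$
by identifying $x$ with $(x,\|x\|^2)$, and we extend $\gamma$ by
$$
\Gamma((x,u),(y,v)):=u+v-2\langle x,y\rangle .
$$
This is the kernel of Equation \ref{model} in other coordinates, with $T(x,u)=x$ and $f(x,u)=u-\|x\|^2$. It is norm continuous, so $\mu_r$ and $\|\mu\|_r$ are defined for finite Borel measures on $\Omega$.

We now give $\Omega$ the topology induced by the \emph{weak} topology of $\HH\times\mathbb R$, which has the same Borel sets. The sets $\{u\le R\}$ are compact and metrizable, so $\Omega$ is locally compact and second countable. Let $\widehat X$ be the closure of $X$ in $\Omega$. If $\HH$ is infinite dimensional then $\widehat\HH=\Omega$, since for an orthonormal sequence $(e_j)$
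\begin{equation}\label{splitatom}
x\pm\sqrt{u-\|x\|^2}\,e_j\longrightarrow(x,u)\quad\text{in }\Omega .
\end{equation}

Let $\PP(\widehat X)$ be the set of probabilities on $\widehat X$ if $X$ is bounded, and the set of nonnegative measures of mass at most one on $\widehat X$ otherwise. Define
\begin{gather*}
\EE(\mu):=\int_{(0,\infty)}\|\mu\|_r^2\,d\sigma(r),\qquad D(P,Q):=\EE(P-Q)^{1/2},\\
\FF_\sigma(X):=\{P\in\PP(\widehat X),\quad \EE(P-\delta_0)<\infty\}.
\end{gather*}
By Theorem \ref{null}, $\PP_\ell(X;\psi)$ is isometrically contained in $(\FF_\sigma(X),D)$. The next lemma describes $\FF_\sigma(X)$ in terms of
$$
\alpha_P(r):=1-\int e^{-ru}dP,\qquad m_P(r):=\int e^{-ru}x\,dP .
$$

\begin{lem}\label{size}
If $\sigma$ is finite, then $\FF_\sigma(X)=\PP(\widehat X)$. Otherwise $\FF_\sigma(X)$ contains only probabilities. For every probability $P$ on $\Omega$,
\begin{equation}\label{twosided}
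\alpha_P(r)^2+2r\|m_P(r)\|^2\le\|P-\delta_0\|_r^2\le3\alpha_P(r)^2+2r\|m_P(r)\|^2 .
\end{equation}
If moreover $U:=\int u\,dP<\infty$, then
\begin{equation}\label{second}
\|P-\delta_0\|_r^2\le\min\{4,\ 7r^2U^2+4r\|m_P(0)\|^2\}.
\end{equation}
\end{lem}

\begin{thm}\label{completion}
Suppose that either
\begin{enumerate}
\item[$(a)$] $\ell=1$; or
\item[$(b)$] $\ell=2$, $\int_{(0,1]}r\,d\sigma(r)=\infty$ and $X=\HH$.
\end{enumerate}
Then $(\FF_\sigma(X),D)$ is a complete pseudometric space, and the finitely supported elements of $\PP_\ell(X;\psi)$ are dense in it. Thus the completion of $\PP_\ell(X;\psi)$ is $\FF_\sigma(X)$, with $P$ and $Q$ identified when $P_r=Q_r$ for all $r\in S$.

If Equation \ref{M} holds, no distinct measures are identified. If $X=\HH$ is infinite dimensional, Equation \ref{M} is also necessary for this.
\end{thm}

The kernel $\|x-y\|^a$ falls under $(a)$ for $0<a<2$ and under $(b)$ for $2<a<4$. For $a=1$ the measure $\sigma$ is a multiple of $r^{-3/2}dr$, and Tonelli's theorem gives
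\begin{align*}
\int_0^\infty\alpha_P(r)^2\,r^{-3/2}dr&=2\sqrt\pi\iint\big(\sqrt u+\sqrt v-\sqrt{u+v}\big)\,dP\,dP,\\
\int_0^\infty r\|m_P(r)\|^2\,r^{-3/2}dr&\le\sqrt\pi\iint\sqrt{uv/(u+v)}\,dP\,dP .
\end{align*}
Both integrands on the right are comparable to $\min\{u,v\}^{1/2}$. Hence \emph{the completion of the classical energy distance on an infinite dimensional separable Hilbert space is the set of probabilities $P$ on $\Omega$ with $\iint\min\{u,v\}^{1/2}dP\,dP<\infty$}.

\begin{cor}\label{proper}
Let $\ell=1$.
\begin{enumerate}
\item[$(i)$] The probabilities $P$ on $X$ with $\EE(P-\delta_0)<\infty$ form a complete space if and only if the closed bounded subsets of $X$ are compact and, in addition, $X$ is bounded or $\psi$ is unbounded.
\item[$(ii)$] If $b>0$ and $X=\HH$, the completion of $\PP_1(\HH;\psi)$ is $\HH\times\FF_\sigma(\HH)$, with the identifications of Theorem \ref{completion} and squared distance $2b\|v-w\|^2+\EE(P-Q)$. The embedding is $P\mapsto(m_P(0),P)$.
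\end{enumerate}
\end{cor}

So on an infinite dimensional Hilbert space, no Bernstein function as above makes the probabilities of finite energy complete. In higher order this changes, at a sharp threshold.

\begin{thm}\label{threshold}
Let $\HH$ be infinite dimensional, let $\ell\geq1$, and let $P_0$ be a probability on $\HH$ with finite second moment. The set of probabilities $P$ on $\HH$ with $\EE(P-P_0)<\infty$ is complete for the metric $D$ if and only if
$$
\int_{(0,1]}r^2\,d\sigma(r)=\infty .
$$
For the kernel $\|x-y\|^a$, with $a>0$ not an even integer, this holds exactly when $a>4$.
\end{thm}

Thus, for $a>4$, every Cauchy sequence of probabilities for the metric of \cite[Theorem 4.4]{G} has a limit that is a probability on $\HH$. In this range we do not determine whether every probability of finite energy occurs as such a limit.

\section{Proofs}\label{sproofs}

\subsection{Section \ref{sdiag}}

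\begin{proof}[\textbf{Proof of Lemma \ref{moments}}]
Expand the second expression in Equation \ref{rep} by the multinomial theorem. Since $\|T\|^2\le u$, every term is integrable, and
$$
\iint\gamma^nd\mu\,d\mu=\sum_{i+j+k=n}\frac{n!\,(-2)^k}{i!\,j!\,k!}\langle M_{i,k}(\mu),M_{j,k}(\mu)\rangle .
$$
In each term $(2i+k)+(2j+k)=2n$. If $i\ne j$, one of these two numbers is less than $n$, and the term vanishes. In the remaining terms $2i+k=n$, so $(-1)^k=(-1)^n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{space}}]
Put $G(t):=g(t)+t^{\ell-1}$. The function $g$ is bounded on $[0,1]$, and $h$ is bounded on $[1,\infty)$. By Equation \ref{split}, the two integrability requirements on $\mu$ are therefore equivalent to
\begin{equation}\label{Gh}
G(\gamma),\ h(\gamma)\in L^1(|\mu|\times|\mu|).
\end{equation}
Since $f\ge0$, Equation \ref{rep} gives $\gamma(x,y)\le2\gamma(x,z)+2\gamma(z,y)$. As $G$ is nondecreasing and $G(4t)\le4^\ell G(t)$,
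$$
G(\gamma(x,y))\le4^\ell\big[G(\gamma(x,z))+G(\gamma(z,y))\big].
$$
Suppose that $\mu$ satisfies Equation \ref{Gh}. By Fubini's theorem $G(\gamma(\cdot,z))\in L^1(|\mu|)$ for some $z$, and by the last inequality also for $z=o$. If $\nu$ is a second such measure, the same inequality gives $G(\gamma)\in L^1(|\mu|\times|\nu|)$. Positive definiteness gives
$$
2\iint e^{-r\gamma}d|\mu|\,d|\nu|\le\iint e^{-r\gamma}d|\mu|\,d|\mu|+\iint e^{-r\gamma}d|\nu|\,d|\nu|,
$$
and integrating over $r>1$ against $\sigma$ shows that $h(\gamma)\in L^1(|\mu|\times|\nu|)$. So Equation \ref{Gh} defines a vector space, and $\psi(\gamma)\in L^1(|\mu|\times|\nu|)$ on it.

Because $u\le\gamma(\cdot,o)$, the measures in this space integrate $u^{\ell-1}$, and also $u^\ell$ if $b>0$. Applying Lemma \ref{moments} successively with $n=0,\dots,\ell-1$ shows that Equation \ref{vanish} is equivalent to the stated conditions on the $M_{i,k}(\mu)$, which are linear.

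Finally, if $f$ is a constant $c$, write $u=c+\sum_n\langle T,e_n\rangle^2$ in an orthonormal basis. By dominated convergence, each coordinate of $M_{i,k}(\mu)$ with $2i+k\le \ell-1$ is a sum of multiples of coordinates of the tensors $M_{0,j}(\mu)$, $j\le2i+k$. This proves the last claim.
\end{proof}

\subsection{Section \ref{sinner}}

\begin{proof}[\textbf{Proof of Theorem \ref{null}}]
The form is well defined and bilinear by Lemma \ref{space}. We integrate Equation \ref{split} term by term. The polynomial $p$ contributes zero by Equation \ref{vanish}. If $b>0$, the term $(-1)^\ell b\gamma^\ell$ gives the first summand of Equation \ref{identity}, by Lemma \ref{moments}.

The integrands that define $g$ and $h$ are nonnegative, so Equation \ref{Gh} justifies Fubini's theorem for the remaining terms. Equation \ref{vanish} gives
$$
(-1)^\ell\iint R_\ell(r\gamma)\,d\mu\,d\mu=\|\mu\|_r^2 ,
$$
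and Equation \ref{identity} follows.

The function $r\mapsto\|\mu\|_r^2$ is continuous and nonnegative, so its integral is zero exactly when it vanishes on $S$. Equation \ref{gauss} now gives the null space. If $T$ is injective and $\mu_r=0$ for one $r$, then $e^{-rf}\mu=0$, so $\mu=0$.
\end{proof}

The next lemma collects classical facts of M\"untz type. We give the construction in $(iii)$ because we need control of the moments. For $\nu\in\mathfrak M([0,\infty))$ write $L_\nu(z):=\int e^{-zs}d\nu(s)$, and call $\nu$ an \emph{annihilator} of $S$ if $\nu\neq0$ and $L_\nu=0$ on $S$.

\begin{lem}\label{laplace}
A set $S\subset(0,\infty)$ has
\begin{enumerate}
\item[$(i)$] an annihilator carried by at most $N$ points if and only if $S$ has fewer than $N$ points;
\item[$(ii)$] a compactly supported annihilator if and only if $\sum_{r\in S}1/r<\infty$;
\item[$(iii)$] an annihilator if and only if $\sum_{r\in S}r/(1+r^2)<\infty$. In this case it has one with finite absolute moments of all orders.
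\end{enumerate}
\end{lem}

\begin{proof}
A nontrivial combination of $N$ real exponentials has at most $N-1$ real zeros, by Rolle's theorem. A homogeneous linear system with $N$ unknowns and fewer equations has a nontrivial solution. This proves $(i)$.

If $\nu$ is an annihilator, then $L_\nu$ is bounded, holomorphic and not identically zero on $\operatorname{Re}z>0$. Its zeros satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ \cite[Chapter 8]{Hoffman}, which gives the necessity in $(iii)$. If $\nu$ has compact support, then $L_\nu$ is entire, so $S\cap(0,1]$ is finite. This gives the necessity in $(ii)$.

The theorem of Clarkson, Erd\H os and Schwartz states that if $\sum_{r\in S}1/r<\infty$, the span of the functions $x^r$, $r\in S$, is not dense in $C[c,d]$ for any $0<c<d$; see \cite{CE} and \cite[Section 4.2]{BE}. Substituting $x=e^{-s}$ and applying the Hahn--Banach theorem gives an annihilator on $[0,1]$.

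Now suppose that $\sum_{r\in S}r/(1+r^2)<\infty$. The product
$$
B(z):=\prod_{r\in S,\,r\le1}\frac{z-r}{z+r}\ \prod_{r\in S,\,r>1}\frac{r-z}{r+z}
$$
converges locally uniformly on $\mathbb C\setminus(-\infty,0]$. Its zero set is $S$, and $|B|\le1$ for $\operatorname{Re}z\ge0$, $z\neq0$. Its logarithmic derivative is $\sum_{r\in S}2r/(z^2-r^2)$. If $\operatorname{Re}(z^2)\le0$, then
$$
|z^2-r^2|\ge\max\{|z|^2,r^2\}\ge\tfrac12\min\{1,|z|^2\}(1+r^2),
$$
so $|B'(z)/B(z)|\le C\max\{1,|z|^{-2}\}$. This applies on the disc $|z-iy|\le|y|/2$ for real $y\ne0$. Cauchy's estimates, and induction using $B'=B\cdot(B'/B)$, give
$$
|B^{(j)}(iy)|\le C_j\max\{1,|y|^{-2j}\}.
$$

Let $F(z):=B(z)\exp(-z^{1/2}-z^{-1/2})$. For $\operatorname{Re}z\geq0$, the exponential factor has modulus at most $\exp(-(|z|^{1/2}+|z|^{-1/2})/\sqrt2)$. Hence $F$ lies in the Hardy space $H^2$ of the right half plane, and $y\mapsto F(iy)$, extended by zero at $y=0$, is a Schwartz function. By the Paley--Wiener theorem, $F(z)=\int_0^\infty e^{-zs}w(s)\,ds$ for some $w\in L^2(0,\infty)$ whose Fourier transform is $F(iy)$. So $w$ is a nonzero Schwartz function, and it is real because $F$ is real on $(0,\infty)$. Take $d\nu=w\,ds$.
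\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{muntz}}]
Assume the condition on $S$ in one of the three cases, and let $\gamma$ be a separating kernel of the corresponding class. By Theorem \ref{null}, it suffices to prove that for every $\mu\in\mathfrak M(X)$
\begin{equation}\label{unique}
\mu_r=0\ \text{ for all }r\in S\quad\Longrightarrow\quad\mu=0 .
\end{equation}
For a Borel set $A\subset\HH$, let $\nu_A$ be the image under $f$ of the restriction of $\mu$ to $T^{-1}(A)$. Then $L_{\nu_A}(r)=\mu_r(A)=0$ for $r\in S$. The measure $\nu_A$ is carried by at most $N$ points in case $(i)$ and has compact support in case $(ii)$. In all cases Lemma \ref{laplace} gives $\nu_A=0$. Thus $(T,f)_*\mu$ vanishes on the Borel rectangles of $\HH\times[0,\infty)$. These generate the Borel sets, because the second factor is second countable. Since $(T,f)$ is a continuous injection, $\mu=0$.

Conversely, suppose that the condition on $S$ fails. Let $\nu$ be the annihilator given by the corresponding part of Lemma \ref{laplace}, with all moments finite, and let $Z$ be its support. On $X:=\mathbb R\times Z$ consider
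$$
\gamma((x,s),(y,t)):=(x-y)^2+s+t+1 .
$$
It is a separating CND kernel of the required class, with $T(x,s)=x$ and $f(x,s)=s+1/2$. The measure $\beta:=\sum_{j=0}^{\ell+1}(-1)^j\binom{\ell+1}j\delta_j$ integrates every polynomial of degree at most $\ell$ to zero. Put $\mu:=\beta\times\nu\ne0$.

Since $\gamma\ge1$, we have $|\psi(\gamma)|+\gamma^{\ell-1}\le C\gamma^\ell\in L^1(|\mu|\times|\mu|)$. The function $u^iT^k=(x^2+s+1/2)^ix^k$ has degree $2i+k$ in $x$, so $M_{i,k}(\mu)=0$ for $2i+k\le\ell$. Finally, $\mu_r=e^{-r/2}L_\nu(r)\beta=0$ for $r\in S$. By Lemma \ref{space} and Theorem \ref{null}, $\mu\in\NN_\ell(X;\gamma,\psi)$ and $I(\mu,\mu)_{\gamma,\psi}=0$.
\end{proof}

\subsection{Section \ref{senergy}}

We use the usual tensor expansion of the Gaussian kernel. Let $\mathcal F:=\bigoplus_{k\ge0}\HH^{\otimes k}$ and
$$
\Phi_r(x,u):=e^{-ru}\Big(\sqrt{(2r)^k/k!}\;x^{\otimes k}\Big)_{k\ge0},\qquad\Phi_r(\mu):=\int_\Omega\Phi_r\,d\mu .
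$$
Then $\langle\Phi_r(\xi),\Phi_r(\zeta)\rangle=e^{-r\Gamma(\xi,\zeta)}$, so $\|\Phi_r(\xi)\|\le1$ and $\|\Phi_r(\mu)\|=\|\mu\|_r$. In particular $D(P,Q)$ is the norm of $r\mapsto\Phi_r(P-Q)$ in $L^2(\sigma;\mathcal F)$.

If $w$ is an elementary tensor of order $k$, then $\langle w,\Phi_r(\cdot)\rangle$ is continuous on $\Omega$ and bounded by $Cu^{k/2}e^{-ru}$, so it lies in $C_0(\Omega)$. By uniform approximation, the same is true for all $w\in\mathcal F$. The set $\PP(\widehat X)$ is compact and metrizable for vague convergence, that is, convergence against $C_0(\Omega)$. On this set we have
\begin{equation}\label{weak}
P_n\to P\text{ vaguely}\ \Longrightarrow\ \Phi_r(P_n)\to\Phi_r(P)\text{ weakly, for each }r>0 .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{size}}]
The component of order zero gives $1-P(\Omega)\le\alpha_P(r)\le\|P-\delta_0\|_r\le2$, which proves the first two claims.

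Let $P$ be a probability. The components of order zero and one of $\Phi_r(P-\delta_0)$ contribute exactly the left side of Equation \ref{twosided}. With $s=ru$, the remaining components of $\Phi_r(x,u)$ have total squared norm
$$
e^{-2s}\big(e^{2r\|x\|^2}-1-2r\|x\|^2\big)\le1-(1+2s)e^{-2s}\le2(1-e^{-s})^2 .
$$
For the last inequality, note that both sides vanish at $0$ and that their derivatives satisfy $4se^{-2s}\le4(e^s-1)e^{-2s}$. So the integral of these components has norm at most $\sqrt2\,\alpha_P(r)$, and the upper bound follows.

Since $1-e^{-s}\le\min\{s,\sqrt s\}$, we have $\alpha_P(r)\le rU$ and $\|m_P(r)-m_P(0)\|\le\sqrt r\,U$. This gives Equation \ref{second}.
\end{proof}

\begin{lem}\label{cartan}
For every probability $P_0$ on $\Omega$, the set of $P\in\PP(\widehat X)$ with $\EE(P-P_0)<\infty$ is complete for $D$.
\end{lem}

\begin{proof}
A Cauchy sequence $(P_n)$ has a subsequence $(P_{n_j})$ with a vague limit $P\in\PP(\widehat X)$. By Equation \ref{weak}, the weak lower semicontinuity of the norm and Fatou's lemma,
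$$
\EE(P-P_n)\le\liminf_j\EE(P_{n_j}-P_n).
$$
The right side tends to zero as $n\to\infty$. Hence $D(P_n,P)\to0$ and $\EE(P-P_0)<\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{completion}}]
Completeness follows from Lemma \ref{cartan}. To prove density, consider the affine isometry
$$
J:\FF_\sigma(X)\to L^2(\sigma;\mathcal F),\qquad J(P)(r):=\Phi_r(P-\delta_0).
$$
Let $\mathcal C$ be the norm closure of the image of the finitely supported elements of $\PP_\ell(X;\psi)$. It is convex, and hence weakly closed. We must show that $J(P)\in\mathcal C$ for all $P\in\FF_\sigma(X)$. Recall that $\int\min\{1,r^\ell\}\,d\sigma<\infty$.

\emph{Step 1. If $P_n\to P$ vaguely in $\FF_\sigma(X)$, $J(P_n)\in\mathcal C$ and $\sup_n\|J(P_n)\|<\infty$, then $J(P)\in\mathcal C$.}

By Equation \ref{weak} and dominated convergence, $\langle J(P_n),\chi_Aw\rangle\to\langle J(P),\chi_Aw\rangle$ whenever $w\in\mathcal F$ and $\sigma(A)<\infty$. These test functions span a dense subspace, and the sequence is bounded. So $J(P_n)\to J(P)$ weakly.

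In case $(b)$ we also need to correct means. Let $Q$ be a probability with $\int u\,dQ<\infty$ and mean $v=m_Q(0)$. Put $Q^c:=Q$ if $v=0$, and otherwise
$$
Q^c:=\frac{Q+\|v\|\,\delta_{-v/\|v\|}}{1+\|v\|}.
$$
Then $Q^c$ has mean zero, $\int u\,dQ^c\le1+\int u\,dQ$, and
\begin{equation}\label{centre}
\alpha_{Q^c}(r)\le\alpha_Q(r)+r,\qquad\|m_{Q^c}(r)\|\le\|m_Q(r)-v\|+r\|v\| .
\end{equation}
If the means of a sequence tend to zero in norm, this operation does not change its vague limit.

\emph{Step 2. Let $Q$ be a probability on $\widehat X$ with $\int u\,dQ<\infty$, and with mean zero in case $(b)$. Then $J(Q)\in\mathcal C$.}

Equation \ref{second} and $\|m_Q(0)\|^2\le\int u\,dQ$ show that the energy of such a measure is bounded in terms of $\int u\,dQ$. Apply the strong law of large numbers to a sample from $Q$. It gives finitely supported probabilities $Q_n$ on $\widehat X$ such that $Q_n\to Q$ vaguely, $\sup_n\int u\,dQ_n<\infty$, and the means converge in norm.

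In case $(a)$, move each atom of $Q_n$ to a point of $X$, so close in $\Omega$ that the first two properties persist. In case $(b)$, split each atom outside $\HH$ equally between the two points of Equation \ref{splitatom}, with $j$ large enough to preserve the vague convergence. This changes neither the mean nor $\int u\,dQ_n$. (In finite dimension there are no such atoms.) Then replace $Q_n$ by $Q_n^c$. In both cases we obtain finitely supported elements of $\PP_\ell(X;\psi)$ with bounded energies and vague limit $Q$, so Step 1 applies.

\emph{Step 3. If $P\in\FF_\sigma(X)$ is a probability, then $J(P)\in\mathcal C$.}

Write $\alpha=\alpha_P$ and $m=m_P$. By Equation \ref{twosided}, the functions $\alpha(r)$ and $\sqrt r\,\|m(r)\|$ belong to $L^2(\sigma)$. For $0<\epsilon\le1$ define the probability
$$
P^\epsilon:=e^{-\epsilon u}P+\alpha(\epsilon)\delta_0 .
$$
It integrates $u$, and it tends vaguely to $P$ as $\epsilon\to0$. Moreover $\alpha_{P^\epsilon}\le\alpha$ and $m_{P^\epsilon}(r)=m(r+\epsilon)$. With $\rho=\max\{r,\epsilon\}$, the bound $\sqrt u\,e^{-\rho u}\le r^{-1/2}$ gives
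\begin{equation}\label{shift}
\|m(r+\epsilon)-m(\rho)\|\le\int\sqrt u\,e^{-\rho u}\big(1-e^{-\min\{r,\epsilon\}u}\big)dP\le\frac{\alpha(r)}{\sqrt r}.
\end{equation}
We now choose $\epsilon_n\to0$ along which the energies stay bounded. The range $r>1$ contributes at most $4\sigma((1,\infty))$, so only $r\le1$ matters.

In case $(a)$, choose $\epsilon_n\in(0,1/n]$ with $\|m(\epsilon_n)\|\le1+\inf_{0<r\le1/n}\|m(r)\|$. Then $\|m(\max\{r,\epsilon_n\})\|\le1+\|m(r)\|$ for all $r$, and Equation \ref{shift} yields
$$
\sqrt r\,\|m(r+\epsilon_n)\|\le\alpha(r)+\sqrt r+\sqrt r\,\|m(r)\| .
$$
The right side is square integrable against $\sigma$ on $(0,1]$. By Equation \ref{twosided} the energies of the $P^{\epsilon_n}$ are bounded, and Steps 1 and 2 give $J(P)\in\mathcal C$.

In case $(b)$, put $W(\epsilon):=1+\int_{(\epsilon,1]}r\,d\sigma(r)$, which tends to infinity as $\epsilon\to0$. There is a sequence $\epsilon_n\to0$ with $\|m(\epsilon_n)\|^2W(\epsilon_n)\le1$. Otherwise, for all small $\tau$ we would have
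$$
\int_{(0,\tau]}r\|m(r)\|^2d\sigma(r)\ge\lim_{\epsilon\to0}\frac{W(\epsilon)-W(\tau)}{W(\epsilon)}=1,
$$
which contradicts the integrability of $r\|m(r)\|^2$. In particular $m(\epsilon_n)\to0$, so $Q_n:=(P^{\epsilon_n})^c$ tends vaguely to $P$. For $r\le1$, Equations \ref{centre} and \ref{shift} give $\alpha_{Q_n}(r)\le\alpha(r)+r$ and
$$
\sqrt r\,\|m_{Q_n}(r)\|\le\alpha(r)+\sqrt r\,\|m(r)\|+\sqrt r\,\|m(\epsilon_n)\|\chi_{(\epsilon_n,1]}(r)+r .
$$
The third term has norm at most one in $L^2(\sigma)$, and the other terms are square integrable on $(0,1]$ and independent of $n$. So the energies of the $Q_n$ are bounded, and Steps 1 and 2 apply again.

\emph{Step 4. Measures of mass less than one.}

These occur only when $\sigma$ is finite and $X$ is unbounded, and then we are in case $(a)$. Take $x_n\in X$ with $\|x_n\|\to\infty$. Then $\delta_{x_n}\to0$ vaguely with bounded energies, so $J(0)\in\mathcal C$ by Step 1. Step 3 and the convexity of $\mathcal C$ finish the proof of density.

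\emph{Step 5. The identifications.}

By Equation \ref{gauss} and continuity in $r$, $D(P,Q)=0$ if and only if $P_r=Q_r$ for all $r\in S$. Under Equation \ref{M} this forces $P=Q$, by Equation \ref{unique} applied to $\Gamma$ on $\Omega$ with the norm topology.

Suppose that Equation \ref{M} fails and that $X=\HH$ is infinite dimensional. Take a unit vector $e$ and an annihilator $\nu$ with finite moments from Lemma \ref{laplace}. Let $\mu\neq0$ be the image of $(\delta_e+\delta_{-e}-2\delta_0)\times\nu$ under $(x,s)\mapsto(x,\|x\|^2+s)$. Then $\mu(\Omega)=0$ and $\mu_r=0$ for $r\in S$. The positive and negative parts of $\mu$ integrate $u$ and are symmetric in $x$. After normalization they belong to $\FF_\sigma(\HH)$, by Equation \ref{second}. They are distinct and at distance zero.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{proper}}]
$(i)$ Here $\psi(t)=\psi(0)-\int(1-e^{-rt})\,d\sigma(r)$, so $\psi$ is unbounded exactly when $\sigma$ is infinite. Under the stated conditions $\widehat X=X$ and $\FF_\sigma(X)$ consists of probabilities, so Theorem \ref{completion} gives completeness.

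Suppose that some bounded sequence in $X$ has no norm convergent subsequence. A subsequence converges in $\Omega$ to a point $\xi=(x,u)$. We have $u>\|x\|^2$, since weak convergence together with convergence of the norms implies norm convergence. Put $Q:=\delta_\xi$. If instead $X$ is unbounded and $\psi$ is bounded, put $Q:=0$. In both cases $Q\in\FF_\sigma(X)$ by Lemma \ref{size}, so $Q$ is a limit of finitely supported probabilities on $X$. But $Q_r$ has mass less than one, whereas $P_r=P$ for a probability $P$ on $X$. Hence $D(P,Q)>0$ for all such $P$, and completeness fails.

$(ii)$ The embedding is isometric by Equation \ref{identity}, and the target is complete. Let $P$ be a finitely supported probability on $\HH$, let $v\in\HH$, and put $P_n:=(1-1/n)P+\delta_{nv}/n$. The means of the $P_n$ tend to $m_P(0)+v$. By dominated convergence,
$$
D(\delta_{nv},\delta_0)^2=2\int\big(1-e^{-rn^2\|v\|^2}\big)d\sigma(r)=o(n^2),
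$$
so $D(P_n,P)=D(\delta_{nv},P)/n\to0$. Thus the closure of the image contains $\HH\times\{P\}$. These $P$ are dense in $\FF_\sigma(\HH)$, by Theorem \ref{completion} applied to $\psi(t)+bt$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{threshold}}]
Suppose that the integral diverges. By Lemma \ref{cartan}, it suffices to show that every $P\in\PP(\Omega)$ with $\EE(P-P_0)<\infty$ is a probability carried by $\HH$. The divergence gives a sequence $r_n\to0$ with $\|P-P_0\|_{r_n}=o(r_n)$. The component of order zero of $\Phi_{r_n}(P-P_0)$ shows that
$$
\frac{1-P(\Omega)}{r_n}+\int\frac{1-e^{-r_nu}}{r_n}\,dP=\int\frac{1-e^{-r_nu}}{r_n}\,dP_0+o(1).
$$
By monotone convergence, $P(\Omega)=1$ and $\int u\,dP=\int\|x\|^2dP_0<\infty$. The component of order two shows that $\int e^{-r_nu}\,x\otimes x\,d(P-P_0)\to0$. By dominated convergence, $\int\langle x,e\rangle^2dP=\int\langle x,e\rangle^2dP_0$ for every $e\in\HH$. Summing over an orthonormal basis gives
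$$
\int\|x\|^2dP=\int\|x\|^2dP_0=\int u\,dP .
$$
Since $\|x\|^2\le u$ on $\Omega$, equality holds $P$-almost everywhere, as required.

Suppose now that the integral converges. After a translation we may assume that $P_0$ has mean zero. Let $(e_j)$ be orthonormal, let $P_n$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$, and let $\xi:=(0,1)\in\Omega$. Equation \ref{second}, applied to $P_0$ and to $P_n$, shows that $\EE(P_n-P_0)<\infty$. A direct computation gives
$$
\|P_n-\delta_\xi\|_r^2=\frac{e^{-2r}(\cosh2r-1)}n=\frac{(1-e^{-2r})^2}{2n},
$$
so $D(P_n,\delta_\xi)\to0$ and $(P_n)$ is a Cauchy sequence. The measure $(\delta_\xi)_r$ has mass $e^{-r}<1$, so no probability on $\HH$ is at distance zero from $\delta_\xi$. Hence $(P_n)$ has no limit among the probabilities on $\HH$.

The last assertion follows from $d\sigma=c_a\,r^{-1-a/2}dr$.
\end{proof}

\end{document}
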